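# Explicit and spontaneous breaking of colour symmetry in proofs of uncolourability of random graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Greedy-List backtracking algorithm for $k$-colouring the random graph $G(N,c/N)$. Its running time has been calculated by assuming that the search tree inherits the colour symmetry of the branching heuristic. We ask whether this assumption is legitimate. We consider *list heuristics*, which choose a shortest list of available colours without looking ahead, and then a random vertex with that list.

For the usual, uniform heuristic the symmetric calculation is right, and no list heuristic, biased or not, has a smaller exponent. We prove this for the average time when $k=3$ and $c\ge10$, and for the average and typical times, to leading order at large $c$, for every $k\ge3$. In general the assumption is false. For $k\ge5$ and large $c$, another symmetric heuristic with the same symmetric calculation breaks the symmetry spontaneously, and even the power of $c$ in its exponent changes.

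## 1. Introduction

A backtracking algorithm proves that a graph cannot be coloured by building a tree of partial colourings, all of whose branches end in contradictions. On a sparse random graph of large enough average degree this tree is exponentially large. Its size is governed by branches that a single random descent would almost never follow, so properties of one descent need not be properties of the tree.

The Greedy-List algorithm, $k$-GL, always colours a vertex with the fewest available colours. Achlioptas and Molloy analysed its first descent on $G(N,c/N)$ [2]. Beame, Culberson, Mitchell and Moore proved exponential lower bounds on proofs of uncolourability, and upper bounds for simple backtracking, without sharp constants [3]. Jia and Moore showed that, in the colourable phase, the average amount of backtracking is exponential even where the first descent often succeeds [5].

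Ein-Dor and Monasson calculated the growth exponent of the tree of 3-GL when ties between vertices are broken uniformly at random [1]. They also asked whether favouring one colour could save time. Monasson later stated their formula as a theorem on the average tree size for $c>13.15\ldots$, with an outline of proof [4]. He gave its large-$c$ form for every $k$, and suggested that the same power of $c$ governs the typical size.

Both calculations record only how many vertices have lists of each length. A list of length $j$ is taken to contain the assigned colour with probability $j/k$, independently of the other lists. This is an assumption, since the lists along a branch are correlated. Branches that use the colours unequally are exponentially rare, but they can meet fewer constraints, and there are exponentially many branches.

The purpose of this paper is to find out whether such branches can take over the tree. We show that they do not change the exponent of the uniform heuristic, and that this exponent is the smallest among list heuristics. This holds on average for $k=3$ and $c\ge10$, and also typically, to leading order at large $c$, for all $k$. In these regimes it answers the question of [1] in the negative. For another symmetric heuristic, with $k\ge5$ and $c$ large, unbalanced branches do take over.

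Section 2 describes the algorithm, states the results and proves the inequality that protects the uniform heuristic. Section 3 treats three colours at fixed $c$, and Section 4 treats any number of colours at large $c$. Section 5 discusses what remains open.

## 2. Description of the Algorithm and of the Results

### 2.1 The Greedy-List algorithm and its list heuristics

Fix $k\ge3$, and let $p=c/N$, $q=1-p$ and $G=G(N,p)$. A node of the search tree carries a proper colouring of some vertices. We write $X_i$ for the number of vertices of colour $i$, so the *depth* of the node is $\sum_iX_i$. The *list* $L(v)$ of an uncoloured vertex is the set of colours absent from its neighbours. There are $N_L$ vertices with list $L$, and $N_j$ with a list of length $j$.

At each node the algorithm selects a vertex with a shortest list and tries every colour in that list. Each trial produces a child, unless some list becomes empty, which is a *contradiction*. The step is *forced* if the list has length one. Otherwise it is a *splitting*, and the node is *free*.

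Let $Q$ be the number of free nodes in the complete tree. Up to polynomial factors, $Q$ is the running time when $G$ is uncolourable, and an upper bound on it otherwise. Our lower bounds remain valid if $Q$ is set to zero on colourable graphs.

The *history* of a node consists of the assignments leading to it and the edges that touch coloured vertices. A *list heuristic* chooses one of the shortest lists present, by any randomised rule depending on the history. It then chooses a uniformly random vertex with that list. Fresh randomness is used at every node. The biased rule proposed in [1], which prefers lists containing red, is an example. Two examples that are invariant under colour permutations are:

- the **uniform** heuristic of [1], which chooses a shortest list $L$ with probability proportional to $N_L$;
- the **list-uniform** heuristic, which chooses uniformly among the distinct shortest lists present.

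These two rules coincide when lists of equal length are equally populated. A symmetric calculation therefore cannot distinguish them.

The *random branch* starts at the root, tries one uniformly random colour at each step, and stops at a contradiction. Given its history, the graph on the uncoloured vertices is still binomial with parameter $p$. Following Knuth [6], the mean number of nodes with a given history is the probability of that history times the product of the selected list lengths. In particular:

$$\text{histories of total probability at most }k^{-T}\text{ contribute at most one node of depth }T\text{ on average.}\tag{1}$$

### 2.2 Statement of the results

Let
$$\varphi(t)=\frac c6t^2-\frac c3t-(1-t)\ln2+\ln\big(3-e^{-2ct/3}\big),$$
so that
$$\varphi'(t)=\ln2-\frac c3\Big(1-t-\frac2{3e^{2ct/3}-1}\Big).$$
For $c\ge10$ we have $\varphi'(0)>0>\varphi'(1/3)$. Let $t_h<1/3$ be the first zero of $\varphi'$. Then $\omega(c)=\varphi(t_h)>0$ is the exponent predicted in [1], in natural logarithms.

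**Theorem 1.** *Let $k=3$ and fix $c\ge10$. Every list heuristic has $\mathbb EQ\ge e^{N\omega(c)-o(N)}$. The uniform heuristic has $\mathbb EQ=e^{N\omega(c)+o(N)}$.*

For general $k$ put
$$n=Nc^{-1-1/(k-2)},\qquad \omega_k=\frac{k(k-2)}{k-1}\Big(\frac{2\ln2}{k-1}\Big)^{1/(k-2)}\ln2 .$$
Up to the base of the logarithm, $\omega_k$ is the constant given in [4].

**Theorem 2.** *Fix $k\ge3$ and $\epsilon>0$. For $c$ large enough, and then $N$ large enough:*

1. *the uniform heuristic has $\mathbb EQ\le e^{(\omega_k+\epsilon)n}$;*
2. *every list heuristic has $Q\ge e^{(\omega_k-\epsilon)n}$ with probability at least $1-\epsilon$.*

Thus, for the uniform heuristic, $(\ln Q)/n\to\omega_k$ in probability when $N\to\infty$ and then $c\to\infty$.

**Theorem 3.** *Fix $k\ge5$ and put*
$$m=\lfloor k/2\rfloor+1,\qquad \alpha_k=\frac{m-2}{(m-1)(k-3)}<\frac1{k-2}.$$
*Fix $\alpha>\alpha_k$ and $\epsilon,\gamma>0$. For $c$ large enough, and then $N$ large enough, the list-uniform heuristic has $\ln Q\ge Nc^{-1-\alpha}$ with probability at least $1-\epsilon$. However, the mean number of free nodes at which every colour occupies at least a fraction $\gamma$ of the coloured vertices is at most $e^{Cn}$, where $C=C(k,\gamma)$.*

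With five colours, for instance, $(\ln Q)/N$ is of order $c^{-4/3}$ for the uniform heuristic and at least $c^{-5/4-o(1)}$ for the list-uniform one.

### 2.3 Rounds of forced steps

A *round* is a splitting together with the forced steps that follow it. As in [7], we describe rounds by a multitype branching process.

At a free node let $M_{ij}=pN_{\{i,j\}}$ for $i\ne j$, and $M_{ii}=0$. Say that an assignment $(u,i)$ *implies* $(w,j)$ if $w$ is adjacent to $u$ and $L(w)=\{i,j\}$. For a vertex $v$ with a list of length two, the *implication set* of $(v,i)$ is its closure under this relation. If the branch that gives colour $i$ to $v$ reaches another free node, it has made every assignment in this set by then.

Consider the Galton–Watson process in which an individual of type $i$ has independent Poisson$(M_{ij})$ numbers of children of each type $j$. Let $Y_j$ be its total number of individuals of type $j$, root included, and let $|Y|=\sum_jY_j$. For fixed $\ell$, the colours of the first $\ell$ elements of the implication set, in breadth-first order, can be coupled with the types of the first $\ell$ individuals. By the usual Poisson approximation, the failure probability tends to zero as $N\to\infty$, uniformly over bounded $M$.

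Write $d_i=\sum_jM_{ij}$, and let a bar denote the average over the $k$ colours. Under the uniform heuristic, the random branch starts the round with colour $i$ with probability $\pi_i=d_i/(k\bar d)$.

**Lemma 1.** *Let $M\neq0$ be symmetric, with nonnegative entries and at most one positive eigenvalue. Let $\theta_i=\mu+\beta d_i$, where $\mu,\beta\ge0$ are not both zero and*
$$\mu+(\beta+\tfrac12)\bar d\ge\ln2 .$$
*If the type of the root has law $\pi$, then $\mathbb E[e^{-\theta\cdot Y};|Y|<\infty]\le\frac12$.*

*Proof.* Let $g_i$ be the expectation for a root of type $i$, and let $g=\sum_i\pi_ig_i\in(0,1)$. The branching property gives $g_i=e^{-\mu-z_i}$, where
$$z_i=\beta d_i+\sum_jM_{ij}(1-g_j)\ge0 .$$
Put $u_i=g_i-g$. Then $\mathbf 1^{\mathsf T}Mu=0$ and $\mathbf 1^{\mathsf T}M\mathbf 1>0$. Since $M$ is not positive definite on any plane, $u^{\mathsf T}Mu\le0$.

From $z=(\beta+1-g)d-Mu$ we obtain
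$$\bar z=(\beta+1-g)\bar d>0,\qquad z\cdot u=-u^{\mathsf T}Mu\ge0 .$$
The last inequality reads $g\bar z\le e^{-\mu}\,\overline{ze^{-z}}$.

If $\bar z\ge1$, this gives $g\le1/e$. Otherwise we apply Jensen's inequality to the concave majorant of $ze^{-z}$, which equals $ze^{-z}$ on $[0,1]$ and $1/e$ afterwards. It gives $g\le e^{-\mu-\bar z}$, that is, $H(g)\le0$ for
$$H(y)=\ln y+\mu+(\beta+1-y)\bar d .$$
The function $H$ is concave, with $H(1/2)\ge0$ and $H(1)>0$. Hence $g\le1/2$. ∎

For $k=3$ the eigenvalue condition always holds, because $M$ has trace zero and determinant $2M_{12}M_{13}M_{23}\ge0$.

## 3. Study of the Search Tree with Three Colours

In this section $k=3$, $c\ge10$ is fixed and $N\to\infty$. We prove Theorem 1.

### 3.1 A conserved weight

Given constants $C>0$ and $D\ge0$, define at a node of depth $s$
$$h_i=Cq^{-X_i},\qquad b=Dq^{-s},\qquad h_L=\sum_{i\in L}h_i-b\,\mathbf 1_{\{|L|=3\}},$$
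$$W=C^sq^{-\sum_i\binom{X_i}2}\prod_{v\text{ uncoloured}}h_{L(v)} .$$
These weights are a colour-dependent version of the kernel substitution in [1].

Suppose that a vertex receives colour $i$, and denote the new values by primes. The prefactor of $W$ is multiplied by $h_i$, and for every list $L$,
$$q\,h'_L+p\,h'_{L\setminus\{i\}}=h_L .\tag{2}$$
Contradictions have weight zero, since $h_\emptyset=0$. Therefore, when $v$ is selected, the mean total weight of the children is
$$W\cdot\frac{\sum_{i\in L(v)}h_i}{h_{L(v)}} .\tag{3}$$

Take first $C=1$ and $D=0$. By (3), the mean total weight at each depth is $3^N$. This has two consequences for nodes of depth $T=tN$.

Adding $N-T$ to the smallest $X_i$ gives three numbers with sum $N$. By convexity,
$$\sum_i\binom{X_i}2+(N-T)\min_iX_i\ge\frac{N^2}6-\frac{(N-T)^2}2-O(N).$$
For $t\ge2/3$ it follows that $W\ge e^{cN/9-O(1)}$. Since $c/9>\ln3$,
$$\mathbb E\,\#\{\text{nodes of depth at least }2N/3\}=o(1).\tag{4}$$

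Call a node *fresh* if all its lists have length three. At a fresh node $h_{L(v)}\ge3e^{ct/3}$ for every uncoloured $v$, and the prefactor is at least $e^{Nct^2/6-O(1)}$. Hence
$$\mathbb E\,\#\{\text{fresh nodes of depth }tN\}\le\exp\Big[Nt\Big(\ln3-\frac c3+\frac{ct}6\Big)+O(1)\Big].\tag{5}$$

### 3.2 Lower bound for all list heuristics

Now let $T=\lfloor t_hN\rfloor$, $C=q^{T/3}$ and $D=q^T$. Up to depth $T$ we have $b=h_1h_2h_3\le1$, so $h_1+h_2+h_3\ge3b$. The weights of nonempty lists thus lie between positive constants depending on $c$.

We follow a *tilted branch*, in the spirit of the size-biased trees of [8]. The heuristic selects $v$ as usual. Colour $i\in L(v)$ is chosen with probability proportional to $h_i$. Each other uncoloured vertex, with list $L$, is then joined to $v$ independently with probability $p\,h'_{L\setminus\{i\}}/h_L$. This branch meets no contradiction.

By (2), and because the ratio in (3) is at least one, the tilted probability of a history is at most $W_T/W_0$ times the mean number of nodes with that history. So
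$$\mathbb E\,\#\{\text{nodes of depth }T\}\ge\mathbb E_{\rm tilt}[W_0/W_T].\tag{6}$$

**Quantities conserved along the tilted branch.** Put
$$\Phi_0=\frac{N_3\,b}{h_{\{1,2,3\}}},\qquad\Phi_i=X_i+\sum_{v:\,i\in L(v)}\frac{h_i}{h_{L(v)}}\quad(i=1,2,3).$$
The numerators $b\,\mathbf 1_{\{|L|=3\}}$ and $h_i\mathbf 1_{\{i\in L\}}$ satisfy the same identity (2) as $h_L$. Thus, whichever colour is assigned, the term of each unselected vertex has conditional mean increment zero. These increments are independent, with variance $O(p)$ each.

The term of the selected vertex in $\Phi_i$ is replaced by the indicator that it receives colour $i$. This preserves the mean when its list has length at most two. Consequently the four quantities have zero drift except at fresh nodes. There the drifts are bounded, and that of $\Phi_0$ is negative. By Doob's inequality, their martingale parts stay $o(N)$ with probability tending to one.

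On this event $\Phi_0(s)\le\Phi_0(0)+o(N)$, which rearranges to
$$1-\frac{N_3}N\ge\frac{\sum_i(1-q^{s-X_i})}{3-q^{2T/3}}-o(1)\ge\frac23(1-q^s)-o(1).$$
The second inequality uses concavity: the numbers $s-X_i$ lie in $[0,s]$ and sum to $2s$.

At a fresh node the left side equals $s/N$. But $\frac23(1-e^{-ct})>t$ for $0<t\le1/3$. So fresh nodes occur only at depths $o(N)$, and their total drift is $o(N)$. Since $\Phi_1,\Phi_2,\Phi_3$ start equal, they differ by $o(N)$ at depth $T$.

**The final weight.** At depth $T$ put $\xi_i=(X_i-T/3)/N$. Then $b=h_1h_2h_3=1$ and $\ln h_i=c\xi_i+o(1)$. Substitution gives
$$\ln\frac{W_0}{W_T}=N\omega(c)-\frac c2N\|\xi\|^2-\sum_v\ln\frac{h_{L(v)}}2+o(N).\tag{7}$$
We claim that, for every nonempty list,
$$\ln\frac{h_L}2\le\sum_{i\in L}\frac{h_i}{h_L}\ln h_i .\tag{8}$$
For $|L|\le2$, this says that a distribution on at most two points has entropy at most $\ln2$. For $|L|=3$, label the colours so that $h_2\ge1\ge h_3$. The function $J(y)=y\ln y$ is convex and $J(1)=0$, so
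$$J(h_1)+J(h_2)+J(h_3)\ge J(h_1)+J(h_2+h_3-1)\ge2J(h_L/2).$$
This proves (8).

Summing (8) over the uncoloured vertices, and using $\sum_i\ln h_i=0$, we find
$$\sum_v\ln\frac{h_{L(v)}}2\le\sum_i(\Phi_i-X_i)\ln h_i=-cN\|\xi\|^2+o(N).$$
Hence, with tilted probability tending to one,
$$\ln\frac{W_0}{W_T}\ge N\Big(\omega(c)+\frac c2\|\xi\|^2\Big)-o(N).\tag{9}$$
An imbalance between the colours can only raise this bound.

There are at most $3Q$ nodes of depth $T$, so (6) and (9) prove the first assertion of Theorem 1. Given any history of depth $T$, the uncoloured graph has average degree at least $20/3>6\ln3$. By the first moment bound it is uncolourable with probability $1-o(1)$. So the estimate survives restriction to uncolourable $G$.

### 3.3 Upper bound for the uniform heuristic

By (4) we need only count free nodes of depth below $2N/3$. Classify them by the depth $T_0$ of the last fresh node on their branch. Fix such a fresh node, put $N'=N-T_0$, and measure the depth $s$ from it. We count the free nodes at a given relative depth $S\le2N/3-T_0$.

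**Growth in one round.** Generate the random branch as follows. Give the $N'$ uncoloured vertices independent clocks with $\mathbb P(\sigma_v>s)=q^s$. A vertex with a list of length three is adjacent to the vertex coloured at step $s$ exactly when $\sigma_v=s$. Adjacencies to vertices with shorter lists are read from an independent copy of $G$.

Condition on all the clocks. The edges among uncoloured vertices with lists of length two remain independent, so Section 2.3 applies. Put
$$U_s=\#\{v:\sigma_v>s\},\qquad\mu_s=\ln2-\frac p3(N'-s-U_s).$$
At a free node, $N_2\ge N'-s-U_s$ and $\bar d=2pN_2/3$. Therefore $\mu_s+\bar d/2\ge\ln2$.

Fix $\epsilon>0$ and apply Lemma 1 with $\beta=0$ and $\mu=\mu_s^++\epsilon$. For $\ell$ and $N$ large, at every free node that is not fresh,
$$\mathbb E\sum_{\text{next free nodes}}e^{-(\mu_s^++\epsilon)\min(r,\ell)}\le1+2e^{-\epsilon\ell}+o(1)\le e^\epsilon .\tag{10}$$
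Here $r$ is the length of the round leading to the next free node.

The sequence $\mu_s$ has total variation at most $2c/3$. So along a branch that ends at depth $S$, the quantities $(\mu_s^++\epsilon)\min(r,\ell)$ sum to at most $\sum_{s<S}\mu_s^++\epsilon N+O(1)$. Iterating (10), the conditional mean of our count is at most
$$\exp\Big[\sum_{s<S}\mu_s^++2\epsilon N+o(N)\Big].\tag{11}$$

**Averaging over the clocks.** Cut $[0,S)$ into $O(\sqrt N)$ intervals of length at most $\sqrt N$. By the bound on the variation,
$$\sum_{s<S}\mu_s^+\le\max_A\sum_{s\in A}\mu_s+O(\sqrt N),$$
where $A$ runs over the $e^{o(N)}$ unions of these intervals. It suffices to treat one set $A=\{s_0<s_1<\cdots\}$. Independence of the clocks gives
$$\ln\mathbb E\,e^{\sum_{s\in A}\mu_s}=\sum_{s\in A}\Big(\ln2-\frac p3(N'-s)\Big)+N'\ln y,\qquad y=1+(e^{p/3}-1)\sum_je^{pj/3}q^{s_j}.$$

Let $y_*=(3-e^{-2ct_h/3})/2\ge1$. We use $N'\ln y\le N(\ln y_*-1+y/y_*)$ to obtain
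$$\ln\mathbb E\,e^{\sum_{s\in A}\mu_s}\le\frac p3T_0S+N\Big(\ln y_*-1+\frac1{y_*}\Big)+\sum_j\psi\Big(\frac jN,\frac{s_j}N\Big)+O(1),\tag{12}$$
where
$$\psi(u,t)=\ln2-\frac c3\Big(1-t-\frac{e^{cu/3-ct}}{y_*}\Big),\qquad0\le u\le t\le\frac23 .$$

The function $\psi$ is convex in $t$, and
$$\psi(u,\tfrac23)\le\ln2-\tfrac c3\big(\tfrac13-e^{-4c/9}\big)<0 .$$
Thus $\psi(u,t)\le\psi(u,u)^+$. Also, $u\mapsto\psi(u,u)$ is convex, vanishes at $t_h$ and is negative at $2/3$. It is therefore nonnegative on $[0,t_h]$ and nonpositive on $[t_h,2/3]$. The sum in (12) is then at most $O(1)$ plus
$$N\int_0^{t_h}\psi(u,u)\,du=N\Big(t_h\ln2-\frac c3t_h+\frac c6t_h^2+1-\frac1{y_*}\Big).$$
So (12) is at most $pT_0S/3+N\omega(c)+O(1)$.

It remains to multiply by (5). With $t_0=T_0/N$, the terms depending on $T_0$ contribute at most
$$Nt_0\Big[\ln3-\frac c3+\frac{ct_0}6+\frac c3\Big(\frac23-t_0\Big)\Big]\le Nt_0\Big(\ln3-\frac c9\Big)\le0 .$$
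Summing over $T_0$ and $S$, and letting $\epsilon\to0$, completes the proof of Theorem 1. ∎

## 4. Study of the Search Tree at Large Connectivity

From now on we let $N\to\infty$ and then $c\to\infty$. The symbol $o(1)$ refers to this double limit, and *typically* means with probability $1-o(1)$. Constants do not depend on $c$ or $N$. We omit integer parts.

### 4.1 Populations of lists

Put $\eta=pn=c^{-1/(k-2)}$, so that $pN\eta^{k-2}=1$. Write $x=X/n$ and $|x|=\sum_ix_i$, and define
$$\Pi(x)=\sum_i\prod_{l\ne i}x_l,\qquad M_{ij}(x)=\prod_{l\ne i,j}x_l\quad(i\ne j),\qquad M_{ii}(x)=0 .$$
The row sums of $M(x)$ are $d_i(x)=\partial_i\Pi(x)$. We also set
$$f(\tau)=k\tau\ln2-\frac k2\tau^{k-1},\qquad\tau_*=\Big(\frac{2\ln2}{k-1}\Big)^{1/(k-2)} .$$
The maximum of $f$ on $[0,\infty)$ is $f(\tau_*)=\omega_k$.

We generate the random branch from an array of independent Bernoulli$(p)$ variables $\chi_{v,i,l}$. If $v$ is still uncoloured after the $l$-th vertex of colour $i$ has been coloured, then $\chi_{v,i,l}$ says whether the two are adjacent. For every vertex, coloured or not, define its *virtual list*
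$$L_v(X)=\{i:\chi_{v,i,l}=0\text{ for all }l\le X_i\}.$$
For an uncoloured vertex this is its actual list. The number $A_L(X)$ of vertices with $L_v(X)\subseteq L$ is binomial, with mean
$$a_L(X)=N\prod_{i\notin L}(1-q^{X_i}).$$

Three facts hold at a node of depth at most $T$.

- **(a)** The number of steps so far that selected the list $L$, the current one included, is at most $A_L$.
- **(b)** We have $N_L\le A_L$. If no list present is shorter than $L$, then $N_L\ge A_L-T$.
- **(c)** If $L'$ is obtained from $L$ by removing colour $i$ and adding colour $j$, then $a_L(1-q^{X_i})=a_{L'}(1-q^{X_j})$.

We shall often use $py/2\le1-q^y\le py$ for $1\le y\le1/p$.

There are only polynomially many pairs $(L,X)$, so Chernoff bounds can be applied to all of them at once. Typically,
$$|A_L(X)-a_L(X)|\le N^{2/3}\quad\text{for all }L,X.\tag{13}$$
On this event, along the whole branch,
$$pN_{\{i,j\}}\le M_{ij}(x)+pN^{2/3},\qquad\#\{\text{forced steps}\}\le n\Pi(x)+kN^{2/3}.\tag{14}$$
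Similarly, for fixed $K$ and $\delta>0$, outside an event of probability $e^{-\Omega(1/p)}\le k^{-Kn}$,
$$|pN_{\{i,j\}}-M_{ij}(x)|\le\delta\quad\text{at all free nodes of the branch with }|x|\le K.\tag{15}$$

### 4.2 Upper bound for the uniform heuristic

For a depth $T$, write $T'=\min(T,1/p)$. We first dispose of deep nodes and of very unbalanced nodes.

**Lemma 2.** *For every list heuristic, the mean number of nodes of depth at least $Nc^{-1/3}$ is $o(1)$. For every $\gamma>0$ there is a $K$ such that the mean number of free nodes of depth $T\ge Kn$, with $X_i\ge\gamma T'$ for at least $k-1$ colours, is at most $N$.*

*Proof.* The mean number of proper partial colourings of size $T$ is at most $(k+1)^Nq^{T^2/(2k)-T/2}$. This gives the first assertion.

Now let $Kn\le T\le Nc^{-1/3}$, and suppose that $X_l\geq\gamma T'$ for all $l\ne i$. Then
$$a_{\{i\}}\ge N(\gamma pT'/2)^{k-1}\ge(\gamma/2)^{k-1}\min(K^{k-2},c^{1/3})\,T .$$
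At a free node, $A_{\{i\}}\le T$. For $K$ large, the probability that this occurs for some such $X$ is below $k^{-T}$. Apply (1). ∎

At each step, call the *default* colour the most used colour in the selected list, with ties broken by index.

**Lemma 3.** *Use the uniform heuristic. For every $\epsilon>0$ there is a $\gamma>0$ such that, for $n\le T\le Nc^{-1/3}$, the first $T$ steps of the random branch have the following properties with probability at least $1-k^{-T}$.*

1. *At most $\epsilon T$ steps are made while at least two colours have $X_i\le\gamma T'$.*
2. *At most $\epsilon T$ steps assign a non-default colour while some colour has $X_i\le\gamma T'$.*

*Proof.* Fix $\delta$ much smaller than $\epsilon$. By Chernoff bounds there are constants $\zeta>0$ and $C\ge4$ such that, outside an event of probability $k^{-2T}$, for all $L$ and $X$,
$$A_L\le\delta T\ \text{ if }a_L\le\zeta T,\qquad A_L\le Ca_L\ \text{ if }a_L\ge\zeta T,\qquad A_L\ge\frac{a_L}2\ \text{ if }a_L\ge CT.$$
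Condition on an array with these properties. For a large constant $\Gamma$, put $\gamma_l=\delta\,\Gamma^{l-k}$ for $0\le l\le k$, and $\gamma=\gamma_0$.

Consider a step at which some $X_i\le\gamma T'$. One of the $k$ intervals $(\gamma_lT',\gamma_{l+1}T']$ contains no $X_i$; take the first such interval. Call the colours below it *rare* and those above it *common*. We sort these steps into three classes.

*Steps that assign a rare colour.* There are at most $k(\delta T+1)$ of them.

*Steps whose list $L$ contains a common colour and omits a rare one.* By (a), at most $2^k\delta T$ of these have $a_L\le\zeta T$. Suppose that $a_L>\zeta T$. Exchanging the two colours gives a list $L'$ with $a_{L'}\ge\Gamma a_L/2\ge CT$, by (c). By (b), the uniform heuristic selects $L$ with probability at most
$$A_L/(A_{L'}-T)\le8C/\Gamma .$$
For $\Gamma$ large, the probability of more than $\delta T$ such steps is therefore below $k^{-2T}$.

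*The remaining steps.* Here the list contains a common colour and all the rare colours. Let $r\ge1$ be the number of rare colours, and let $L_0$ be a set of size $\max(r,2)$ containing them. Then
$$a_{L_0}\ge N(\gamma pT'/2)^{k-2}\ge(\gamma/2)^{k-2}\min(\eta^{-1},c^{1/3})\,T\ge CT .$$
So $A_{L_0}>T$, and the shortest lists have length at most $\max(r,2)$. The selected list has length at least $r+1$. Hence $r=1$, and the list consists of the rare colour and one common colour. The common colour is assigned, and it is the default. Such a step counts towards neither assertion. ∎

*Proof of Theorem 2(1).* Apply Lemma 3(1) with $\epsilon=1/2$, and combine it with (1) and Lemma 2. We obtain a constant $K\ge1$ such that the mean number of free nodes deeper than $Kn$ is $O(N)$.

Next fix $\epsilon>0$ and apply Lemma 3(2) with $T=Kn$ and a small parameter $\epsilon'$. A node is determined by its depth and its non-default steps. In any tree, the number of nodes of depth at most $Kn$ with at most $\epsilon'Kn$ such steps is at most
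$$(Kn+1)\sum_{j\le\epsilon'Kn}\binom{Kn}jk^j .$$
So there is a $\gamma>0$ such that the mean number of nodes with $|x|\le K$ and $\min_ix_i\le\gamma$ is at most $e^{\epsilon n}$.

It remains to count free nodes in the region $|x|\le K$, $\min_ix_i>\gamma$. On average at most $ke^{\epsilon n}$ of them are the first such node on their branch. By (1), we may discard branches that violate (15).

In this region $M(x)$ is a matrix of rank one minus a positive diagonal matrix, so it has at most one positive eigenvalue. Put
$$\tau=(\Pi(x)/k)^{1/(k-1)},\qquad\lambda=(k-1)\tau^{k-2},\qquad\Psi(x)=f(\min(\tau,\tau_*))+\epsilon\,\Pi(x).$$
Then $\Psi$ is continuously differentiable, with
$$\partial_i\Psi=\beta d_i,\qquad\beta=\epsilon+\Big(\frac{\ln2}\lambda-\frac12\Big)^+ .$$
Maclaurin's inequality between the elementary symmetric means of degrees $k-2$ and $k-1$ gives $\bar d\ge\lambda$. Thus Lemma 1 applies to $M(x)$ with $\mu=0$ and $\theta=\nabla\Psi$.

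The $\theta_i$ are bounded below in the region. As in (10), truncate the implication set at a large $\ell$, and then take $\delta$ small in (15). Since $\Psi$ is increasing, we get
$$\mathbb E\sum_{\text{next free nodes }x'}e^{-n(\Psi(x')-\Psi(x))}\le e^\epsilon .$$
Iterate this over at most $Kn$ rounds. Since $0\le\Psi\le\omega_k+\epsilon K^{k-1}$, we obtain $\mathbb EQ\le e^{(\omega_k+O(\epsilon))n}$. The constant $K$ was fixed before $\epsilon$, so the assertion follows. ∎

### 4.3 Growth of the search tree on a typical graph

To bound $Q$ in probability we must control the correlations between branches. A node has only $O(n)$ coloured vertices, but the next vertex is drawn from a population of order $1/p=n/\eta$. This gap allows a union bound over all partial colourings.

Write $\mathbb P_i$ for the law of the Galton–Watson process with matrix $M(x)$ and a root of type $i$.

**Lemma 4.** *Fix $\gamma,K,\ell,\delta>0$. Typically $G$ has the following property, at every free node with $x\in[\gamma,K]^k$. All lists of length two are present. Moreover, give colour $i$ to a uniformly random vertex with list $\{i,j\}$. For every $y$ with $|y|\le\ell$, the probability that the round has colour counts $y$ and ends at a free node is at least $\mathbb P_i(Y=y)-\delta$.*

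*Proof.* Fix disjoint colour classes of sizes $nx_i$, and reveal the edges touching them. Let $V_{ij}$ be the set of other vertices with list $\{i,j\}$. Its size is binomial with mean $(M_{ij}(x)+o(1))/p$. So $p|V_{ij}|$ is as close to $M_{ij}(x)$ as we wish, outside an event of probability $e^{-\Omega(1/p)}$.

The graph $H$ on the union of these sets is binomial, with $\Theta(1/p)$ vertices. Let $Z$ count the $v\in V_{ij}$ for which the implication set of $(v,i)$ has colour counts $y$ and involves only vertices of $H$-degree at most $\Delta$. For a large constant $\Delta$,
$$\mathbb EZ\ge|V_{ij}|\big(\mathbb P_i(Y=y)-\delta/3\big).$$

Changing one edge alters the status of $v$ only if, in one of the two graphs, $v$ is counted and its implication set meets that edge. Hence $Z$ changes by at most $4\ell\Delta^\ell$. The edge-exposure martingale of $Z$ thus has bounded increments and total conditional variance $O(1/p)$.

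Freedman's inequality [9] says that a martingale with increments at most $b$ and total conditional variance at most $v$ deviates by $a$ with probability at most $2\exp(-a^2/(2v+2ab))$. So $Z$ falls short of its mean by $\delta|V_{ij}|/3$ with probability $e^{-\Omega(1/p)}$.

There are $e^{O(n\ln c)}$ choices of colour classes, and $pn\ln c=\eta\ln c\to0$. The estimates therefore typically hold for all choices at once.

Finally, suppose that $v$ is counted and that its ball of radius $\ell$ in $G$ induces a tree. A vertex outside the implication set then has at most one neighbour inside it. So the round colours exactly this set and ends at a free node. At fixed $c$, the mean number of vertices whose ball contains a cycle is bounded, so these vertices are negligible. ∎

**Lemma 5.** *Consider a random tree of bounded height, with some leaves marked terminal. Every other vertex has at most $b$ children, and the edges have weights in $[0,1]$. Given the past, the non-terminal vertices of a generation reproduce independently, each with mean total outgoing weight at least $1+\epsilon$. Then, with probability at least $\rho(b,\epsilon)>0$, the products of the weights along the paths to terminal vertices sum to at least $1/2$.*

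*Proof.* Divide the outgoing weights of each vertex by their conditional mean total. Each new weight is at most $(1+\epsilon)^{-1}$. Let $Z_j$ be the sum of the new path products over generation $j$ and over earlier terminal vertices. This is a martingale of mean one, and
$$\mathbb E(Z_{j+1}-Z_j)^2\le b^2(1+\epsilon)^{-j}.$$
Apply the Paley–Zygmund inequality to its final value. ∎

**Lemma 6.** *Fix $K,\kappa>0$ and any list heuristic. Follow the random branch while $|x|\le K$ and $\max_id_i(x)\le1-\kappa$. Typically, during this time, it meets no contradiction and no round lasts more than $N^{2/3}$ steps.*

*Proof.* By (14), we may also stop as soon as some $pN_{\{i,j\}}$ exceeds $M_{ij}(x)+\kappa/(2k)$. Until then, each step creates a binomial number $Z$ of lists of length one, with mean at most $1-\kappa/2$. The new value of $N_1$ is at most $(N_1-1)^++Z$, so its square has conditional mean at most $N_1^2-\kappa N_1+2$. Summing over the steps gives $\mathbb E\sum N_1=O(n)$.

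A step produces a contradiction with probability at most $pN_1$, so the total probability is $O(\eta)$. A round longer than $N^{2/3}$ requires the martingale of centred $Z$'s to move by $\Omega(N^{2/3})$. Its variance is $O(N)$, and Doob's inequality finishes the proof. ∎

*Proof of Theorem 2(2).* Put
$$F(x)=|x|\ln2-\tfrac12\Pi(x),\qquad s_*=k\tau_*,\qquad s_1=\omega_k/\ln2<s_* .$$
Maclaurin's inequality gives $F(x)\ge f(|x|/k)$. In particular,
$$F(x)\ge\omega_k\quad\text{whenever }|x|=s_* .\tag{16}$$
Fix a small $\epsilon>0$, and then a small $\delta<\epsilon$.

**Step 1: entry nodes.** An *entry node* is the first free node on its branch with $\Pi(x)\ge\delta$ or $|x|\ge s_1$. We show that the random branch typically reaches one.

While $\Pi\le2\delta$ and $|x|\le s_1+\delta$, there are at most $3\delta n$ forced steps, by (14). A splitting assigns any given colour with probability at most $1/2$. So typically $\max_ix_i\le|x|/2+4\delta$ throughout.

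For small $\delta$, these three inequalities on $x$ keep $\max_id_i$ below a constant smaller than one. By compactness it suffices to check this at $\delta=0$, where two coordinates of $x$ vanish. For $k=3$ we then have $x=0$. For $k\ge4$,
$$d_i\le\Big(\frac{s_1}{k-2}\Big)^{k-2}=\Big(\frac k{k-1}\Big)^{k-2}\frac{2\ln2}{k-1}<1 .$$
Indeed, the last expression is below $0.83$ for $k=4$, and below $(e\ln2)/2$ for $k\ge5$. Lemma 6 now shows that an entry node is typically reached, with $\Pi\le2\delta$ and $|x|\le s_1+\delta$.

Suppose that $\Pi\ge\delta$ there. Then $\prod_{l\ne i}x_l\ge\delta/k$ for some $i$, which bounds $x_l$ from below for all $l\neq i$. Also, $A_{\{i\}}\ge\delta n/(2k)$ by (13). The vertices counted by $A_{\{i\}}$ are all coloured, since the node is free.

If such a vertex has a colour other than $i$, that colour left its virtual list through an entry of the array that the branch never read. The mean number of these vertices is $O(pn^2)=o(n)$. So typically $x_i\ge\delta/(4k)$ as well.

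Call an entry node *good* if at least $n(|x|-3\delta)$ splittings precede it, and either $|x|\ge s_1$ or $\min_ix_i\ge\gamma$. We have shown that, for a suitable constant $\gamma>0$, the random branch typically reaches a good entry node.

Let $P(u)$ be the probability of reaching $u$, given the tree. Then typically
$$\sum_{u\text{ good}}P(u)\ge\frac12,\qquad\text{while}\qquad P(u)\le2^{-n(|x(u)|-3\delta)} .\tag{17}$$
For small $\delta$, entry nodes have $|x|\ge4\delta$. So the largest of these $P(u)$ tends to zero.

**Step 2: growth below an entry node.** Condition on a graph with the property of Lemma 4, and on the tree down to the entry nodes. We claim that the subtree of each good $u$ contains at least
$$\tfrac12\exp\big(n[(1-\epsilon)(\omega_k-\epsilon)-|x(u)|\ln2]\big)\tag{18}$$
free nodes, with probability at least a constant $\rho>0$.

If $|x(u)|\ge s_1$, the node $u$ itself suffices. Otherwise, keep only the free descendants of $u$ reached through rounds of length at most $\ell$. Declare a node terminal as soon as $F>\omega_k-\epsilon$. By (16), non-terminal nodes have $|x|<s_*$.

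The function $F$ is affine in each $x_i$, with slope $\theta_i=\ln2-d_i/2$. At a non-terminal node, increasing $x_i$ until $|x|=s_*$ raises $F$ by at least $\epsilon$, by (16). Hence $\theta_i\ge\epsilon/s_*$ for every $i$.

In particular, $M(x)/2$ has row sums below $\ln2$. The Galton–Watson process with this matrix, whose law we denote by $\widetilde{\mathbb P}_i$, thus has mean size below $4$. Comparing Poisson weights, the likelihood ratio of a finite tree under $\widetilde{\mathbb P}_i$ and $\mathbb P_i$ is $2e^{-\theta\cdot Y}$. Therefore
$$\mathbb E_i[e^{-\theta\cdot Y};|Y|\le\ell]=\tfrac12\widetilde{\mathbb P}_i(|Y|\le\ell)\ge\tfrac12(1-4/\ell).$$

Give a round with colour counts $y$ the weight
$$e^{-(1-\epsilon)n(F(x+y/n)-F(x))}=e^{-(1-\epsilon)\theta\cdot y+o(1)}\le1 .$$
Whichever list the heuristic chooses, the two colours together have mean weight at least $e^{\epsilon^2/s_*}(1-4/\ell)$, up to the errors in Lemma 4. Taking $\ell$ large and those errors small makes this exceed one by a constant. Lemma 5 then gives (18), because $F(x)\le|x|\ln2$.

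**Step 3: summation.** The subtrees of distinct entry nodes are conditionally independent. By (17) and Chebyshev's inequality, the good nodes that satisfy (18) typically have total probability at least $\rho/4$. Combining (17) and (18),
$$Q\ge\frac\rho8\exp\big(n[(1-\epsilon)(\omega_k-\epsilon)-3\delta]\big).$$
Since $\epsilon$ was arbitrary, Theorem 2 follows. ∎

### 4.4 Spontaneous symmetry breaking

We now prove Theorem 3. Its last assertion follows from Lemma 2, because a tree has at most $k^{Kn+1}$ nodes of depth at most $Kn$.

For the lower bound, we follow branches that eventually use only the colours $1,\dots,m$. When all lists of length two are present, the list-uniform heuristic offers $2m/k>1$ of these colours on average. Such branches therefore multiply. Meanwhile the other $k-m\ge2$ colours stay scarce, so these branches create very few forced steps.

The inequality $\alpha_k<1/(k-2)$ is equivalent to $k-m\ge2$. It suffices to prove $\ln Q=\Omega(Nc^{-1-\alpha})$ for each $\alpha\in(\alpha_k,1/(k-2))$, since decreasing $\alpha$ absorbs the constant. By the definition of $\alpha_k$, we can choose $\beta$ with
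$$\frac1{k-2}<\beta<\frac1{k-3},\qquad(m-1)\alpha+(k-m-1)\beta>1 .\tag{19}$$
Put $T=Nc^{-1-\beta}=o(n)$.

**Step 1: the random branch uses every colour.** By Lemma 6 and (14), the random branch typically reaches a free node of depth between $T$ and $2T$, after at least $T/2$ splittings. We claim that typically $X_j>\gamma T$ for all $j$ at depth $T$, for a small constant $\gamma$.

Suppose that $X_j\le\gamma T$ at depth $T$. Sort the first $T$ steps into three classes.

- *Some shortest list contains $j$.* Each such step assigns $j$ with probability at least $1/(k2^k)$. By martingale concentration, there are typically at most $2k2^k\gamma T$ of them.
- *The assigned colour $i$ has $X_i\le\sqrt\gamma\,T$.* There are at most $k(\sqrt\gamma\,T+1)$ such steps.
- *All other steps.* Replace the assigned colour by $j$ in the selected list $L$. The resulting list $L'$ is absent, so $A_{L'}\le T$ by (b). By (c) and (13), $A_L\le3\sqrt\gamma\,T$. By (a), there are at most $3\cdot2^k\sqrt\gamma\,T$ such steps.

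For small $\gamma$ the total is less than $T$, which proves the claim.

As in (17), the tree thus typically has at least $2^{T/2-1}$ free nodes of depth in $[T,2T]$, with disjoint subtrees and with all $X_j>\gamma T$. Call them *starting nodes*.

**Step 2: unbalanced colourings force few vertices.** Call a partial colouring of size $S\in[T,Nc^{-1-\alpha}]$ *admissible* if
$$X_i\ge\gamma S/4\quad(i\le m),\qquad\gamma T\le X_j\le2T\quad(j>m).$$
Fix one, and define $V_{ij}$ as in Lemma 4. Since $m\ge3$, every list of length two omits one of the first $m$ colours. Hence
$$\mathbb E|V_{ij}|=\Omega\big(N\,pS\,(pT)^{k-3}\big)=\Omega\big(Sc^{1-(k-3)\beta}\big),$$
which is much larger than $S\ln c$. For $i\le m$, on the other hand, (19) gives
$$p\,\mathbb E|V_{ij}|=O\big(c\,(pS)^{m-1}(pT)^{k-m-1}\big)=o(1).$$

Fix $\delta>0$ with $2m(1-\delta)/k>1$. By Chernoff bounds, each $|V_{ij}|$ is within a factor two of its mean. Given this, for $i\le m$, the number of edges joining $V_{ij}$ to $\bigcup_lV_{il}$ is binomial with mean $o(|V_{ij}|)$. So it is at most $\delta|V_{ij}|/2$. The total failure probability is $\exp(-\Omega(Sc^{1-(k-3)\beta}))$.

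There are only $e^{O(S\ln c)}$ partial colourings of size $S$. So typically the following holds at every admissible free node. All lists of length two are present, and for $i\le m$, giving colour $i$ to a random vertex of $V_{ij}$ leads directly to a free node with probability at least $1-\delta$.

**Step 3: growth.** Condition on such a graph and on the tree down to the starting nodes. A *block* is a sequence of $mB$ consecutive splittings that ends at a free node and uses each of the colours $1,\dots,m$ exactly $B$ times. A branch made of blocks from a starting node stays admissible up to depth $Nc^{-1-\alpha}$.

At each splitting, a given colour belongs to the chosen list with probability $2/k$. The mean number of blocks leaving a node is therefore at least
$$\frac{(mB)!}{(B!)^m}\Big(\frac{2(1-\delta)}k\Big)^{mB}\ge\frac1{(mB+1)^m}\Big(\frac{2m(1-\delta)}k\Big)^{mB}\ge2$$
for a large constant $B$.

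Apply Lemma 5 to the tree of blocks, with all weights $2/3$ and with terminal generation $R=(Nc^{-1-\alpha}-2T)/(mB)$. Each starting node independently has probability at least $\rho$ of producing $\frac12(3/2)^R$ free nodes. There are exponentially many starting nodes, so typically one of them does. Since $\beta>\alpha$, we have $R=\Omega(Nc^{-1-\alpha})$, and Theorem 3 follows. ∎

## 5. Summary and Discussion

Colour symmetry of a heuristic does not by itself justify a symmetric calculation of its search tree. Under the uniform heuristic, a neglected colour survives in many lists and is offered more often. Lemma 1 shows that this feedback outweighs any gain from an imbalance. The list-uniform heuristic loses the feedback once all lists of length two are present, and for $k\ge5$ and large $c$ unbalanced branches dominate its tree. Breaking the symmetry deliberately does not lower the exponent in either regime studied here, as (9) and (16) show.

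Several questions remain. Theorem 1 does not cover $c<10$, and at fixed $c$ it concerns the average size only. Theorem 3 is a lower bound, and we have not shown that $\alpha_k$ is the true power. We also do not know whether the list-uniform heuristic attains $\omega_k$ for $k=3$ or $4$. Finally, our optimality statements are confined to list heuristics. Rules that inspect edges between uncoloured vertices, such as the degree rule of Brélaz [10], require a separate analysis.
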